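# Optimal gating for the nonlinear classification of neural manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-dependent gating turns a bank of linear readouts into a nonlinear classifier of neural manifolds. Its capacity has been computed for gates that partition the input space. We ask how large the capacity of $M$ decision neurons can be when the gates are arbitrary, and which gates are best. For every compact manifold shape, we prove that the optimal capacity is asymptotic to $M$ times the linear capacity of the *squared manifold*, the set of outer products of its points. Gates that are linear in the input attain this optimum. Non-overlapping contexts achieve a vanishing fraction of it on every manifold with infinitely many points. For high-dimensional spherical manifolds of radius below $0.455$, each neuron of an optimal readout is worth exactly half a perceptron. The proof rests on a vector-valued form of Gaussian small-set expansion and on a monotonicity property of the statistical dimension.

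## I. Introduction

The capacity of a readout is the largest number of randomly labeled objects per input dimension that it can classify [1]. When each object is a manifold of neural responses, the capacity links the geometry of a representation to what a downstream neuron can extract from it [2]. Mignacco, Chou and Chung [3] extended this theory to gated readouts, in which a context signal selects one of $M$ linear decision neurons. They computed the capacity by the replica method for any partition into contexts, and asked how the choice of gating function affects it.

### A. Motivation

For isolated points, $M$ equiprobable contexts give capacity $2M$, so each neuron stores as much as a perceptron [3]. Manifolds behave differently. Context boundaries cut them, and each piece must be stored by a different neuron. Overlapping or graded gates, as used in gated networks [4–7], avoid these cuts but couple the neurons to each other.

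This raises a design question. Given the shape of the manifolds and a budget of $M$ decision neurons, what is the largest capacity that any gating can reach?

### B. Main contributions

We answer this question for large $M$, including the exact constant. The optimization runs over all measurable gates, with any number of context vectors. We identify an optimal gating and show that no partition comes within a constant factor of it on a continuous manifold.

Earlier capacity results for overlapping gates concern points and specified families of gates [5,6]. The statistical dimension [8] has been used to compute capacities of linear readouts [9]. To our knowledge, the optimization over gates has not been studied.

The two new ingredients are Propositions 3 and 4. The first adapts the decomposition of Gaussian polynomials by De and Servedio [10] and the contraction criterion of Nualart and Peccati [11]. The second uses an inequality of Fiedler [12].

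We also need to reduce the problem to a single manifold. Related reductions are known for problems with several weight vectors [13,14], including a min-max theorem for matrix variables [15]. We claim no novelty for this step. Because we require exact separation with possibly degenerate gates, we prove the form we need, using the conditioning technique of Ref. [16].

## II. Theoretical framework

### A. The model

The shape of the manifolds is a compact set $S\subset\mathbb R^d$, $d=D+1$, whose points have zeroth coordinate $s_0=1$. It need not be convex. Manifold $\mu=1,\dots,P$ is $\{U_\mu s:s\in S\}$, where the $U_\mu$ are independent standard Gaussian $N\times d$ matrices. The labels $y_\mu=\pm1$ are independent and uniform. Up to scale, this is the model of Ref. [3] with uncorrelated manifolds.

A *gating* consists of context vectors $r_1,\dots,r_K$ and a Borel map $g:\mathbb R^K\to\mathbb R^M$. The readout is
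$$
f(x)=\sum_{c=1}^M g_c(r_1\cdot x,\dots,r_K\cdot x)\;w_c\cdot x. \tag{1}
$$
Biases and context correlations can be absorbed into $g$, so we take the $r_k$ orthonormal. The number $K$ and the map $g$ may depend on $S$ and $M$, but not on $N$ or on the sampled data. Two classes are of special interest.

- A *partition* takes values in the standard basis of $\mathbb R^M$. The half-space and prototype gatings of Ref. [3] are examples.
- The *linear gating* has $K=M$ and $g_c=r_c\cdot x$. It gives the bilinear readout $\sum_c(r_c\cdot x)(w_c\cdot x)$.

The manifolds are *separable* if some weights give $y_\mu f(x)>0$ at every point $x$ of every manifold $\mu$. The capacity $\alpha^*(g)$ is the supremum of the loads $\alpha$ for which $P=\lfloor\alpha N\rfloor$ manifolds are separable with probability tending to one as $N\to\infty$. For irregular $g$, probability means outer probability. We study
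$$
\alpha_M=\sup_{K,\,g}\ \alpha^*(g).
$$

### B. Optimal manifold capacity

The statistical dimension of a closed convex cone $\mathcal C$ is $\delta(\mathcal C)=\mathbb E|\Pi_{\mathcal C}\xi|^2$, where $\Pi_{\mathcal C}$ is the Euclidean projection and $\xi$ is standard Gaussian. The capacity of a single ungated neuron is $\alpha_0=1/\delta(\operatorname{cone}S)$ [2,8]. Define the cone of the squared manifold,
$$
\mathcal P=\operatorname{cone}\{ss^\top:s\in S\},
$$
in the space of symmetric matrices with the Frobenius inner product.

**Theorem 1.** *For every shape $S$,*
$$
\lim_{M\to\infty}\frac{\alpha_M}{M}=\frac1{\delta(\mathcal P)}. \tag{2}
$$
*The linear gating attains this limit.*

**Theorem 2.** *(i) If $s\cdot s'\ge0$ for all $s,s'\in S$, then $\alpha_M\le M\alpha_0$ for every $M$.*

*(ii) If $S$ contains $n$ distinct points, every sequence of partitions satisfies $\limsup_M\alpha^*/M\le2/n$. In particular, $\alpha^*=o(M)$ when $S$ is infinite.*

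We outline the mechanism and give the proofs in the Appendices. The readout (1) is a linear classifier of the lifted points $x\otimes g$. Ideally the gate pattern would be constant on each manifold, so that lifting would not enlarge the manifold. However, using all $M$ neurons requires the pattern to spread over many directions of $\mathbb R^M$. The first ingredient says that a spread pattern must decorrelate at least as fast as the input does.

Let $\hat s_1,\dots,\hat s_n$ be unit vectors with Gram matrix $\rho$, where $|\rho_{ij}|<1$ for $i\ne j$. Let $R$ be a standard Gaussian $K\times d$ matrix. Write $\circ$ for the entrywise product and $\mathcal E$ for the set of $n\times n$ correlation matrices.

**Proposition 3.** *Consider a sequence of measurable unit vector fields $u_1,\dots,u_n:\mathbb R^K\to\mathbb R^M$, with $K$ and $M$ varying arbitrarily. Suppose that the operator norms of $\mathbb E\,u_iu_i^\top$, under the standard Gaussian measure, tend to zero. Then the matrix*
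$$
\Gamma_{ij}=u_i(R\hat s_i)\cdot u_j(R\hat s_j)
$$
*satisfies $\operatorname{dist}(\Gamma,\rho\circ\mathcal E)\to0$ in probability.*

In particular, $|\Gamma_{ij}|\le|\rho_{ij}|+o(1)$ with high probability. For partitions, this reduces to the familiar fact that noise moves a point out of a small set.

The lifted points therefore have Gram matrix close to $\rho\circ\rho\circ T$, for a random $T\in\mathcal E$. The linear gating realizes the case where all entries of $T$ equal one. The second ingredient shows that this is the best case. Let $\delta[A]$ be the statistical dimension of the cone generated by vectors with Gram matrix $A$.

**Proposition 4.** *If $A,T\in\mathcal E$ and $A$ has nonnegative entries, then $\delta[A\circ T]\ge\delta[A]$.*

The matrix $\rho\circ\rho$ always has nonnegative entries. This is why Theorem 1 needs no assumption on the shape.

## III. Examples

### A. Special case: points and pairs

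For a single point, $\delta(\mathcal P)=1/2$. Equation (2) gives $2M$, the value reached by equiprobable contexts in Ref. [3].

A planar wedge of angle $\psi$ has statistical dimension $1/2+\psi/\pi$. For two points at angle $\theta$, we therefore obtain
$$
\frac{\alpha_M}{M}\to\Big[\frac12+\frac{\arccos(\cos^2\theta)}{\pi}\Big]^{-1}.
$$
This tends to $2$ as the points merge. Partitions give at most $1$ for every $\theta>0$, because they eventually store the two points separately.

### B. Spherical manifolds

Let $S$ be a $D$-dimensional ball of radius $\tan\theta$. As $D\to\infty$, the linear capacity satisfies $1/\alpha_0\sim D\sin^2\theta$ [2,8]. Appendix E shows that
$$
\frac{\delta(\mathcal P)}{D}\to
\begin{cases}
2\sin^2\theta, & \sin\theta\le\sqrt2-1,\\[2pt]
2\left(\tan^2\theta+\tfrac14\cos^2\theta\right)^2, & \sin\theta>\sqrt2-1.
\end{cases} \tag{3}
$$
Up to the critical radius $0.455\ldots$, the optimal capacity is thus asymptotic to $M\alpha_0/2$, taking $M\to\infty$ before $D\to\infty$. Beyond this radius, each neuron is worth strictly less than half a perceptron.

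For any shape, $\mathcal P$ lies in the positive semidefinite cone, whose statistical dimension is $d(d+1)/4$. Linear gates therefore always give at least $(4-o(1))M/[(D+1)(D+2)]$. Balls of diverging radius show that this constant cannot be improved.

## IV. Discussion

A single geometric quantity, the statistical dimension of the squared manifold, fixes the best capacity per decision neuron. No threshold, softmax or other nonlinearity in the gates improves on plain multiplication at leading order. Partitions activate only one neuron per input, and on continuous manifolds they pay an unbounded factor in capacity for this sparsity.

Our results concern zero margin, uncorrelated manifolds and gates chosen before the data are drawn. The proof of Proposition 3 gives no rate of convergence. The optimal gating at finite $M$ remains open, as does the optimal trade-off between capacity and the number of active neurons.

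## References

1. T. M. Cover, IEEE Trans. Electron. Comput. **EC-14**, 326 (1965); E. Gardner, J. Phys. A **21**, 257 (1988).
2. S. Chung, D. D. Lee and H. Sompolinsky, Phys. Rev. X **8**, 031003 (2018).
3. F. Mignacco, C.-N. Chou and S. Chung, arXiv:2405.06851.
4. J. Veness et al., arXiv:1910.01526.
5. J. Fiat, E. Malach and S. Shalev-Shwartz, arXiv:1906.05032.
6. Q. Li and H. Sompolinsky, arXiv:2210.17449.
7. Y. Dauphin, A. Fan, M. Auli and D. Grangier, Proc. ICML (2017).
8. D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, arXiv:1303.6672.
9. W. Slatton, C.-N. Chou and S. Chung, arXiv:2603.10956.
10. A. De and R. A. Servedio, Proc. STOC (2014).
11. D. Nualart and G. Peccati, Ann. Probab. **33**, 177 (2005).
12. M. Fiedler, Math. Nachr. **23**, 197 (1961).
13. A. Montanari and K. Zhou, arXiv:2406.02970.
14. K. Asgari, A. Montanari and B. Saeed, arXiv:2502.01953.
15. *A Convex Gaussian Min-Max Theorem for Matrix Variables*, arXiv:2612.44434.
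16. E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).
17. M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991).
18. S. Janson, *Gaussian Hilbert Spaces* (Cambridge, 1997).
19. I. Pólik and T. Terlaky, SIAM Rev. **49**, 371 (2007).
20. F. Benaych-Georges and R. R. Nadakuditi, Adv. Math. **227**, 494 (2011).

## Appendix A: Reduction to a single manifold

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. In this Appendix, constants may depend on $S$, $g$ and the load, but not on $N$.

Relabel the ambient dimension as $K+N$, and take the context vectors to be the first $K$ coordinate vectors. Split $U_\mu$ into $R_\mu\in\mathbb R^{K\times d}$ and $G_\mu\in\mathbb R^{N\times d}$, and split the weight matrix accordingly into $B$ and $W$. Then
$$
f(U_\mu s)=s^\top(R_\mu^\top B+G_\mu^\top W)\,g(R_\mu s).
$$
Let $G$ be the horizontal concatenation of the $G_\mu$. In single-manifold statements, $R\in\mathbb R^{K\times d}$ and $\xi\in\mathbb R^{d\times M}$ are independent standard Gaussian matrices.

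### 1. Adaptive queries

Consider an algorithm that accesses $G$ through a fixed number of adaptively chosen products $Gz$ and $G^\top w$. It may also use data independent of $G$. After orthonormalizing and padding, its queries alternate as $e_1,f_1,\dots,e_k,f_k$, with $k\ge M$. The right queries are the orthonormal columns of a matrix $E$, and the left queries those of a matrix $F$.

**Lemma A1.** *There are standard Gaussian matrices $H,\Xi$ with $k$ columns, independent of the other data, and a $k\times k$ matrix $\Omega$ with standard normal entries, such that*
$$
GE=H+F(\Xi^\top E-\Omega),\qquad G^\top F=\Xi+E(H^\top F-\Omega^\top). \tag{A1}
$$

*Proof.* Let $h_j$ agree with $Ge_j$ on the orthogonal complement of $f_1,\dots,f_{j-1}$, and use fresh Gaussian coordinates on their span. Define $\xi_j$ in the same way from $G^\top f_j$ and $e_1,\dots,e_j$. The unexplored block of $G$ is conditionally standard Gaussian, so each of these vectors is standard Gaussian and independent of the past. They form the columns of $H$ and $\Xi$.

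By construction, $f_i^\top Ge_j$ equals $\xi_i\cdot e_j$ for $i<j$, and $f_i\cdot h_j$ for $i\ge j$. Set $\Omega_{ij}=f_i\cdot h_j$ for $i<j$, and $\Omega_{ij}=\xi_i\cdot e_j$ for $i\ge j$. Each entry pairs a Gaussian vector with an earlier unit vector. Expanding $Ge_j$ and $G^\top f_i$ gives (A1). ∎

For fixed $k$, all singular values of $H$ are $(1+o(1))\sqrt N$ with high probability.

We apply the lemma to projected gradient descent on a convex subset of the unit ball. For a convex objective with $L$-Lipschitz gradient, $t$ steps reach the minimum up to $2L/t$. Below, $L=O(N)$ with high probability. Accuracy $\eta^2N/2$ therefore needs a number of queries independent of $N$. We always query the final iterate as well.

### 2. A necessary condition for separability

Fix distinct $s_1,\dots,s_n\in S$ and write $g_i=g(Rs_i)$. Call a load $\alpha$ *viable* if the probability of separability does not tend to zero. This forces $g_i\neq0$ almost surely.

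**Lemma A2.** *Let $\alpha$ be viable and $\lambda>1/\alpha$. Let $V\subset\mathbb R^M$ be a subspace with $\Pr(g_i\in V)>0$ for some $i$. There are a nonzero matrix $a\succeq0$ with range $L\subset V$, and a $d\times M$ matrix $\Delta(R,\xi)$, such that almost surely*
$$
s_i^\top(\xi+\Delta)\,a\,g_i\ge0\quad\text{whenever }g_i\in V,
$$
*and $\mathbb E\,\Delta^\top\Delta\preceq\lambda\Pi_L$.*

*Proof.* Retain only the constraints of those points $s_i$ whose gate vector lies in $V$.

*Step 1: the solution cone is wide.* Draw $s$ uniformly from the $s_i$, put $\hat g=g(Rs)/|g(Rs)|$, and let $X=y\,Us\,\hat g^\top\mathbf 1_{\hat g\in V}$. For weights $\omega=(B,W)$,
$$
\mathbb E\langle X,\omega\rangle^2=\mathbb E\big[\big((s^\top R^\top B\hat g)^2+|s|^2|W\hat g|^2\big)\mathbf 1_{\hat g\in V}\big].
$$
The kernel of this form almost surely affects no retained constraint. Restrict $\omega$ to its orthogonal complement $\mathcal L$, where the rows of $W$ lie in $V$. On $\mathcal L$, the form is at least $c|\omega|^2$. The fourth moment is at most $C|\omega|^4$, and $X$ is symmetric, so $\mathbb E\langle X,\omega\rangle_-\ge c_0|\omega|$.

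Let $\mathcal W\subset\mathcal L$ be the cone of weights that weakly satisfy the retained constraints of the first $P_1=\lceil N/\lambda\rceil$ manifolds. For an independent standard Gaussian matrix $\Theta$, put
$$
w=\mathbb E_\Theta\sup\{\langle\Theta,W\rangle:\omega\in\mathcal W,\ |\omega|\le1\}.
$$
There remain $P_2\ge cN$ manifolds. Condition on $\mathcal W$. Symmetrization and the contraction inequality [17] give
$$
\mathbb E\sup_{\omega}\sum_{\mu>P_1}\big(\mathbb E\langle X,\omega\rangle_--\langle X_\mu,\omega\rangle_-\big)
\le2\,\mathbb E\sup_\omega\Big\langle\sum_{\mu>P_1}X_\mu,\omega\Big\rangle
\le C\sqrt{P_2}\,(1+w),
$$
where $\omega$ ranges over $\mathcal W$ intersected with the unit ball. For the last bound, the first $K$ rows of the sum have expected norm $O(\sqrt{P_2})$. The other rows are conditionally independent Gaussians with covariance at most $CP_2I$.

If a unit vector of $\mathcal W$ satisfies the remaining constraints, the supremum on the left is at least $c_0P_2$. By Markov's inequality, this has probability at most $C(1+w)/\sqrt N$. With high probability some constraint is retained, so a strict solution has a nonzero projection on $\mathcal L$. Viability therefore implies that $w\ge2c_1\sqrt N$ with nonvanishing probability, for some $c_1>0$.

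By Gaussian concentration, $\mathcal W$ then meets the convex set
$$
\mathcal A=\{\omega\in\mathcal L:|\omega|\le1,\ \langle\Theta,W\rangle\ge c_1\sqrt N\}
$$
with nonvanishing probability. With high probability $|\Theta|\le2\sqrt{NM}$, so every element of $\mathcal A$ has $|W|\ge c_2>0$.

*Step 2: an approximate solution found by queries.* Let $\mathcal H(R,y)$ be the cone of matrices $Y$ with $y\,s_i^\top Yg_i\ge0$ for all retained $i$. Minimize
$$
\tfrac12\sum_{\mu\le P_1}\operatorname{dist}\big(R_\mu^\top B+G_\mu^\top W,\ \mathcal H(R_\mu,y_\mu)\big)^2
$$
over $\mathcal A$ by projected gradient descent. On the event of Step 1, it reaches a value at most $\eta^2N/2$.

Write $F^\top W=Oa$, where $a=(W^\top W)^{1/2}$ and $O$ has orthonormal columns. By (A1), $G^\top W=\Xi Oa+\Delta'$, with $\Delta'^\top\Delta'\preceq(1+o(1))Na^2$. Absorbing the residual into $\Delta'$ gives matrices $\Delta_\mu$ with
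$$
R_\mu^\top B+\Xi_\mu Oa+\Delta_\mu\in\mathcal H(R_\mu,y_\mu),\qquad
\frac1{P_1}\sum_\mu\Delta_\mu^\top\Delta_\mu\preceq\lambda a^2+C\eta I, \tag{A2}
$$
where $C$ does not depend on $\eta$.

The pair $(a,B)$ lies in a fixed compact set, with $|a|\ge c_2$. Cover this set by finitely many $\eta$-balls, choose one of nonvanishing probability, and take a limit point of the centers as $\eta\to0$. Replacing $(a,B)$ by a nearby pair changes the stacked $\Delta_\mu$ by $O(\sqrt N)$ times the distance between the pairs. Hence there is a deterministic pair $(a,B)$, with $a\ne0$ and range in $V$, for which (A2) holds with nonvanishing probability for every $\eta>0$.

*Step 3: passage to one manifold.* Call $\Delta(R,y,\xi)$ admissible if it is square integrable and $R^\top B+\xi a+\Delta\in\mathcal H(R,y)$ almost surely. For $\Lambda\succ0$, let $\phi_\Lambda(R,y,\xi)$ be the pointwise minimum of $\operatorname{tr}(\Delta\Lambda\Delta^\top)$ under this constraint. It is continuous in $\xi$ and at most $C(|R|^2+|\xi|^2)$.

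For fixed $k$, the law of large numbers for $\phi_\Lambda(R_\mu,y_\mu,\Xi_\mu O)$ therefore holds uniformly over the compact set of matrices $O$. Letting $N\to\infty$ and then $\eta\to0$ in (A2) gives
$$
\mathbb E\phi_\Lambda\le\lambda\operatorname{tr}(\Lambda a^2)\quad\text{for all }\Lambda\succ0. \tag{A3}
$$
The set of symmetric matrices that dominate $\mathbb E\Delta^\top\Delta$ for some admissible $\Delta$ is convex. It is closed by weak compactness in $L^2$. If it did not contain $\lambda a^2$, there would be a strictly separating $\Lambda\succeq0$. A small perturbation makes $\Lambda$ positive definite, contradicting (A3).

Take an admissible $\Delta$ with $\mathbb E\Delta^\top\Delta\preceq\lambda a^2$, and set $\bar\Delta=\frac12\sum_{y=\pm1}y\,\Delta(R,y,y\xi)$. Averaging the two constraints cancels $R^\top B$, so $\xi a+\bar\Delta\in\mathcal H(R,1)$. By convexity, $\mathbb E\bar\Delta^\top\bar\Delta\preceq\lambda a^2$. The rows of $\bar\Delta$ thus lie in $L$, and $\bar\Delta a^+$ has the required properties, where $a^+$ is the pseudoinverse. ∎

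**Lemma A3.** *Let $\alpha$ be viable and $\lambda>1/\alpha$. There are a unit vector field $u:\mathbb R^K\to\mathbb R^M$ and a matrix $\Delta(R,\xi)$ such that, with $u_i=u(Rs_i)$,*
$$
s_i^\top(\xi+\Delta)u_i\ge0\ \text{ for all }i,\qquad \mathbb E|\Delta\Pi|^2\le\lambda\operatorname{tr}\Pi. \tag{A4}
$$
*The second inequality holds for every spectral projection $\Pi$ of $\Sigma=\sum_i\mathbb E\,u_iu_i^\top$, including the identity.*

*Proof.* Start from $V_1=\mathbb R^M$. Apply Lemma A2 to $V_j$ to obtain $a_j,L_j,\Delta_j$, and set $V_{j+1}=V_j\cap L_j^\perp$. Stop when almost surely no $g_i$ lies in the current subspace.

Where $g\in V_j\setminus V_{j+1}$, set $u=a_jg/|a_jg|\in L_j$. Elsewhere define $u$ arbitrarily. The $L_j$ are mutually orthogonal and $\Delta_j$ has rows in $L_j$, so $\Delta=\sum_j\Delta_j$ satisfies the constraints. The matrix $\Sigma$ is block diagonal, so $\Pi$ commutes with every $\Pi_{L_j}$. Summing the bounds of Lemma A2 completes the proof. ∎

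### 3. Capacity of linear gates

**Lemma A4.** *For $M\ge d$, the linear gating has $\alpha^*\ge M/\bar\delta$, where $\bar\delta=\mathbb E\,\delta(\mathcal PR^\top)$.*

*Proof.* Set $B=0$ and absorb the labels into the $G_\mu$. Let $\mathcal C_\mu=\mathcal PR_\mu^\top$. If the manifolds are not separable, the origin lies in the convex hull of the compact set $\{G_\mu ss^\top R_\mu^\top\}$. Each $R_\mu$ has rank $d$, so there is a stacked matrix $Z$ with
$$
Z_\mu\in\mathcal C_\mu,\qquad |Z|=1,\qquad GZ=0.
$$

We first replace the normalization by a convex constraint. Put $\ell_\mu=R_\mu^\top/|R_\mu|$. On $\mathcal C_\mu$, we have $\langle\ell_\mu,Z_\mu\rangle\ge\kappa_\mu|Z_\mu|$, with $\kappa_\mu=\sigma_{\min}(R_\mu)^2/|R_\mu|^2>0$.

Fix a small $\epsilon>0$. With high probability $\|G\|\le C\sqrt N$. By a union bound, every submatrix of at most $\epsilon P$ blocks also has least singular value at least $\sqrt N/2$. Since $GZ=0$, it follows that $Z$ has norm at least $c$ outside any $\epsilon P$ blocks.

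Choose $\kappa_0>0$ so that, with high probability, at most $\epsilon P/2$ blocks have $\kappa_\mu<\kappa_0$. Discard these and the $\lfloor\epsilon P/2\rfloor$ largest blocks. Each remaining block has norm $O(P^{-1/2})$, so their norms sum to at least $c'\sqrt P$. Thus $\langle\ell,Z\rangle\ge c_3\sqrt P$ for some $c_3>0$.

Now minimize $|GZ|^2/2$ by projected gradient descent over the convex set defined by $Z_\mu\in\mathcal C_\mu$, $|Z|\le1$ and $\langle\ell,Z\rangle\ge c_3\sqrt P$. The output satisfies $|Z|\ge c_3$ and $|GZ|\le\eta\sqrt N$. The first identity in (A1) gives
$$
\|\Xi^\top Z\|_*\ge(1-o(1))\sqrt N\,\|Z\|_*-\eta\sqrt{MN}.
$$
On the other hand, $\|\Xi^\top Z\|_*=\langle\Xi O,Z\rangle$ for some $O$ with orthonormal columns. Let $Q$ have blocks $Q_\mu=\Pi_{\mathcal C_\mu}(\Xi_\mu O)$. The difference $\Xi_\mu O-Q_\mu$ is polar to $\mathcal C_\mu$, so
$$
\langle\Xi O,Z\rangle\le\langle Q,Z\rangle\le\|Q\|\,\|Z\|_*.
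$$
Invariance under rotations of $\mathbb R^M$ gives $\mathbb E\,Q_\mu^\top Q_\mu=(\bar\delta/M)I$ for every fixed $O$. By the uniform law of large numbers, $\|Q\|^2/N\to\alpha\bar\delta/M$. If $\alpha<M/\bar\delta$ and $\eta$ is small, the two bounds contradict each other with high probability. ∎

## Appendix B: Monotonicity of the statistical dimension

For $A\succeq0$, define
$$
\Psi_A(z)=\sup_{t\in\mathbb R_+^n}\big(2\,t\cdot z-t^\top At\big).
$$
If vectors $x_i$ have Gram matrix $A$ and $z_i=x_i\cdot\xi$, then $\Psi_A(z)$ is the squared norm of the projection of $\xi$ on their cone. Hence $\delta[A]=\mathbb E\Psi_A(z)$ for $z\sim\mathcal N(0,A)$.

*Proof of Proposition 4.* We have $A\circ T\le A$ entrywise, so $\Psi_{A\circ T}\ge\Psi_A$. It remains to show that
$$
\mathbb E\Psi_A(z')\ge\mathbb E\Psi_A(z),\qquad z'\sim\mathcal N(0,A\circ T). \tag{B1}
$$
Suppose first that $A\succ0$. The function $\Psi_A$ has a Lipschitz gradient. Where its maximizer has support $J$, it equals $z_J^\top A_J^{-1}z_J$. Interpolate the covariance of the argument linearly from $A$ to $A\circ T$, keeping the function fixed. By Gaussian integration by parts, the derivative of the expectation is
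$$
\mathbb E\big[\operatorname{tr}\big(A_J^{-1}(A\circ T)_J\big)-|J|\big]
=\mathbb E\big\langle A_J\circ A_J^{-1}-I,\ T_J\big\rangle.
$$
This is nonnegative by Fiedler's inequality [12], which states that $Y\circ Y^{-1}\succeq I$ for every $Y\succ0$.

For singular $A$, apply this argument to $A+\epsilon I$. Since $t^\top At\ge|t|^2$ on $\mathbb R^n_+$, the functions $\Psi_{A+\epsilon I}$ are bounded by $|z|^2$ and converge locally uniformly to $\Psi_A$. Dominated convergence gives (B1). ∎

## Appendix C: Overlaps of spread gate patterns

We prove Proposition 3. If it fails, pass to a subsequence on which $\mathbb E\operatorname{dist}(\Gamma,\rho\circ\mathcal E)$ stays bounded away from zero. Take all limits in the sequence index along a fixed free ultrafilter. Bounded sequences in Hilbert spaces, modulo null sequences, then form a Hilbert space.

A *polynomial* will mean a sequence of polynomials of bounded degree and bounded Gaussian $L^2$ norm. Its values may be scalars, vectors or matrices. By hypercontractivity, its $L^4$ norm is bounded by a multiple of its $L^2$ norm [18].

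### 1. Irreducible polynomials

A tensor $f$ with $q$ input legs in $\mathbb R^K$ and up to two output legs in $\mathbb R^M$ defines a Hermite polynomial $I_q(f)$. It depends only on the symmetrization of $f$ over the input legs, and $\mathbb E|I_q(f)|^2=q!\,|f|^2$ for symmetric $f$.

We use the product formula [18]. Let $x,x'$ be standard Gaussian vectors with correlation $\varrho\in[-1,1]$. Then $I_q(f)(x)\otimes I_{q'}(f')(x')$ is a sum of terms indexed by $r\le\min(q,q')$. Term $r$ has degree $q+q'-2r$. Its $L^2$ norm is at most a constant times the norm of the contraction of $f$ and $f'$ over $r$ input legs, and this remains true after contracting output legs. For $r=q=q'$, the term is $q!\varrho^q$ times that contraction.

Call a bounded sequence of tensors *irreducible* if, for every split of its legs into two nonempty groups, the resulting matrix has operator norm tending to zero. Equivalently, it is orthogonal to every product $a\otimes b$ across such a split. Symmetrization preserves irreducibility. Call $I_q(f)$ *pure* if $f$ is irreducible. The pure vector polynomials of degree $q$ form a closed subspace $\mathcal F_q$, and $\mathcal F_0$ consists of all constant vectors.

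We need three facts.

**(a)** *For $\Phi\in\mathcal F_q$ and $\Phi'\in\mathcal F_{q'}$, we have $\Phi(x)\cdot\Phi'(x')\to\varrho^q\langle\Phi,\Phi'\rangle$ in $L^2$.*

Each term of the product formula contracts the output leg and $r$ input legs. Unless $r=q=q'$, this splits one of the two tensors nontrivially. The contraction is then bounded by a vanishing operator norm times a bounded Frobenius norm.

**(b)** *A pure matrix polynomial $Y$ satisfies $\mathbb E\|Y\|^4\to0$.*

Every term in the expansion of $YY^\top$ contracts one output leg and leaves the other. Hence $\mathbb E|YY^\top|^2\to0$.

**(c)** *Every vector polynomial is a limit of finite sums of terms $p\Phi$. Every matrix polynomial is a limit of finite sums of terms $pY$ and $p\,\Phi\Phi'^\top$. Here $p$ is a scalar polynomial, the other factors are pure, and the total degree does not increase.*

Use induction on the degree. By orthogonal decomposition, a tensor is an irreducible tensor plus a limit of sums of products $a\otimes b$. By the product formula, $I_q(a\otimes b)$ is the product of the polynomials of $a$ and $b$, up to a polynomial of lower degree. If one factor has no output leg, the other has lower degree and the induction applies. Otherwise we are in the matrix case and both factors are vector polynomials, so the vector statement applies. Products are continuous in $L^2$ by hypercontractivity.

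### 2. Decomposition of the gate patterns

Choose an orthonormal basis of each $\mathcal F_q$. By (a) with $\varrho=1$, any finite set of basis elements is asymptotically orthonormal at a random point. Bessel's inequality gives
$$
\sum_\Phi\sum_i\lim\mathbb E(u_i\cdot\Phi)^2\le n.
$$
Only countably many basis elements contribute to this sum. List them as $\Phi_1,\Phi_2,\dots$, with degrees $q_1,q_2,\dots$. The hypothesis on $\mathbb E\,u_iu_i^\top$ excludes constant vectors, so **every $q_a$ is at least one**.

Let $u_i^L(x)$ be the projection of $u_i(x)$ on the span of $\Phi_1(x),\dots,\Phi_L(x)$, and put $v_i^L=u_i-u_i^L$. Both have norm at most one. By (a),
$$
u_i^L=\sum_{a\le L}(u_i\cdot\Phi_a)\Phi_a+o(1)\quad\text{in probability}. \tag{C1}
$$

We claim that $\lim_{L\to\infty}\lim\mathbb E(v_i^L\cdot\Phi)^2=0$ for every pure $\Phi$. For a listed basis element, the product vanishes once $L$ is large. For an unlisted one, both $u_i\cdot\Phi$ and $u_i^L\cdot\Phi$ tend to zero in $L^2$, the latter by (a) and (C1). Linearity and density give the general case.

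Facts (b) and (c), with the Cauchy–Schwarz inequality, now imply
$$
\lim_{L\to\infty}\lim\ \mathbb E\big[(v_i^L)^\top Y\,v_i^L\big]=0\quad\text{for every matrix polynomial }Y. \tag{C2}
$$

Put $x_i=R\hat s_i$. Let $w$ be any sequence of vector fields with $|w|\le1$, and let $j\neq i$. The conditional expectation $\mathbb E[w(x_j)w(x_j)^\top\mid x_i]$ multiplies the degree-$q$ component of $ww^\top$ by $\rho_{ij}^q$. It is therefore within $|\rho_{ij}|^q$, in $L^2$, of a matrix polynomial of degree less than $q$. Since $|\rho_{ij}|<1$, (C2) yields
$$
\lim_{L\to\infty}\lim\ \mathbb E\big(v_i^L(x_i)\cdot w(x_j)\big)^2=0. \tag{C3}
$$

For $i\ne j$ and $L'\ge L$, write
$$
\Gamma_{ij}=u_i^L(x_i)\cdot u_j^{L'}(x_j)+u_i^L(x_i)\cdot v_j^{L'}(x_j)+v_i^L(x_i)\cdot u_j(x_j).
$$
By (C3), the last term is small for large $L$, and the middle term is then small for large $L'$. Set $c_{ia}=u_i(x_i)\cdot\Phi_a(x_i)$. By (a) and (C1), the first term equals $\rho_{ij}T_{ij}+o(1)$, where
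$$
T_{ij}=\sum_{a\le L}\rho_{ij}^{\,q_a-1}c_{ia}c_{ja}.
$$
The matrix $T$ is positive semidefinite by the Schur product theorem, and its diagonal entries are at most $1+o(1)$. Rescaling by $1-o(1)$ and raising the diagonal to one gives an element of $\mathcal E$. Thus $\operatorname{dist}(\Gamma,\rho\circ\mathcal E)\to0$ in probability along the ultrafilter. This distance is bounded, which contradicts the choice of subsequence. ∎

## Appendix D: Derivation of the optimal capacity

Fix distinct $s_1,\dots,s_n\in S$. Let $\hat s_i=s_i/|s_i|$, with Gram matrix $\rho$. Since the zeroth coordinates all equal one, $|\rho_{ij}|<1$ for $i\ne j$.

Suppose that unit vectors $v_i$, with Gram matrix $\Gamma$, satisfy $\hat s_i^\top(\xi+\Delta)v_i\ge-e_i$. Applying $|\Delta|^2\ge2\langle X,\Delta\rangle-|X|^2$ to $X=\sum_it_i\hat s_iv_i^\top$, with $t\ge0$, gives
$$
|\Delta|^2\ge\Psi_{\rho\circ\Gamma}(z-e),\qquad z_i=-\hat s_i^\top\xi v_i. \tag{D1}
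$$
If the $v_i$ depend only on $R$, then $z\sim\mathcal N(0,\rho\circ\Gamma)$ conditionally on $R$.

### 1. Proof of Theorem 1

*Lower bound.* The cone $\mathcal PR^\top$ is isometric to $\mathcal P(R^\top R/M)^{1/2}$, and $R^\top R/M\to I$. Statistical dimension is continuous under invertible linear maps, and here it is bounded by $d^2$. Hence $\bar\delta\to\delta(\mathcal P)$, and Lemma A4 gives the lower bound with linear gates.

*Upper bound.* Suppose that $\alpha_M>M/\tau$ for infinitely many $M$. For these $M$, apply Lemma A3 with $\lambda=\tau/M$. We first remove the directions in which the gate pattern is not spread.

Let $\Pi$ project on the eigenvectors of $\Sigma$ with eigenvalue at least $M^{-1/2}$. Since $\operatorname{tr}\Sigma=n$, we have $\operatorname{tr}\Pi\le n\sqrt M$. Therefore
$$
\mathbb E|\Delta|^2\le\tau,\qquad\mathbb E|\Delta\Pi|^2\le\tau n/\sqrt M.
$$
Put $w_i=(I-\Pi)u_i$. Conditionally on $R$, the variable $-\hat s_i^\top\xi u_i$ is standard normal. By (A4), it is at most $|\Delta\Pi|+|\Delta||w_i|$. Considering the event that it exceeds one, and applying Markov's inequality, gives
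$$
\Pr(|w_i|\le\eta)\le C\tau\big(n/\sqrt M+\eta^2\big)\quad\text{for every }\eta>0, \tag{D2}
$$
with an absolute constant $C$.

Set $v_i=w_i/|w_i|$, defined arbitrarily on the event $w_i=0$, whose probability tends to zero. Then
$$
\|\mathbb E\,v_iv_i^\top\|\le\Pr(|w_i|\le\eta)+\eta^{-2}M^{-1/2},
$$
so these norms tend to zero. Each $v_i$ is a function of $R\hat s_i$, and Proposition 3 applies to their Gram matrix $\Gamma$.

Let $\bar\Delta=\mathbb E[\Delta\mid R,\xi(I-\Pi)]$. Averaging the constraints (A4) over $\xi\Pi$ gives
$$
\hat s_i^\top(\xi+\bar\Delta)v_i\ge-e_i,\qquad e_i=|\bar\Delta\Pi|/|w_i|.
$$
By Jensen's inequality and (D2), $e_i\to0$ in probability.

Pass to a subsequence on which $\Gamma$ converges in law. By Proposition 3, the limit lies in $\rho\circ\mathcal E$ almost surely. The function $\Psi_A(z)$ is nonnegative and jointly lower semicontinuous in $(A,z)$. Equation (D1), the portmanteau theorem and Proposition 4 now give
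$$
\tau\ge\liminf\mathbb E|\bar\Delta|^2\ge\min_{T\in\mathcal E}\delta[\rho\circ\rho\circ T]=\delta[\rho\circ\rho].
$$
The matrix $\rho\circ\rho$ is the Gram matrix of the $\hat s_i\hat s_i^\top$. Letting the $s_i$ run through a dense subset of $S$ yields $\tau\ge\delta(\mathcal P)$. Hence $\limsup\alpha_M/M\le1/\delta(\mathcal P)$. ∎

### 2. Proof of Theorem 2

(i) Let $\alpha$ be viable and $\lambda>1/\alpha$. Apply Lemma A3 and (D1), with $v_i=u_i$ and $e=0$. Since $\rho$ has nonnegative entries, Proposition 4 gives
$$
\lambda M\ge\mathbb E\,\delta[\rho\circ\Gamma]\ge\delta[\rho].
$$
Letting the $s_i$ become dense in $S$ gives $\alpha\le M\alpha_0$.

(ii) Suppose that a sequence of partitions has $\alpha^*>M/\tau$. For each context $c$ reached with positive probability, apply Lemma A2 with $\lambda=\tau/M$ and $V$ the $c$-th coordinate axis. If some point $s_i$ falls in that context, $|\Delta|$ is at least the negative part of a conditionally standard normal variable. Therefore
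$$
\Pr(\text{context }c\text{ contains one of the }n\text{ points})\le2\tau/M.
$$
The expected number of occupied contexts is thus at most $2\tau$.

Hypercontractivity [18] bounds the probability that two $\varrho$-correlated Gaussian vectors lie in given sets of measures $p,p'$ by $(pp')^{1/(1+|\varrho|)}$. Points $i$ and $j$ consequently share a context with probability at most $M(2\tau/M)^{2/(1+|\rho_{ij}|)}$, which tends to zero. The expected number of occupied contexts tends to $n$, so $n\le2\tau$. ∎

## Appendix E: Special case: spherical manifolds

Let $J=\operatorname{diag}(\tan^2\theta,-1,\dots,-1)$. A symmetric matrix $Y$ is polar to $\mathcal P$ exactly when $s^\top Ys\le0$ for all $s$ with $s^\top Js\ge0$. By the S-lemma [19], this is equivalent to $Y+mJ\preceq0$ for some $m\ge0$.

A standard Gaussian symmetric matrix has the form $\sqrt{D/2}\,X$, where $X$ is a GOE matrix with limiting spectrum $[-2,2]$. Computing its distance to the polar cone gives
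$$
\delta(\mathcal P)=\frac D2\,\mathbb E\min_{m\ge0}\big|(X+mJ)_+\big|^2,
$$
where the subscript denotes the positive part.

The matrix $X+mJ$ is $X-mI$ plus a rank-one term of strength $m/\cos^2\theta$. Fix $\epsilon>0$. For $m\le2-\epsilon$, the semicircle law and interlacing make the squared norm diverge uniformly. For $m>2$, interlacing leaves at most one positive eigenvalue with high probability.

A rank-one term of strength $\beta>1$ moves the top eigenvalue of $X$ to $\beta+1/\beta$ [20]. For $m>\cos^2\theta$, the top eigenvalue of $X+mJ$ therefore converges to
$$
m\tan^2\theta+\frac{\cos^2\theta}{m}.
$$
This convergence is locally uniform, because the eigenvalue is Lipschitz in $m$. Large $m$ are excluded because the eigenvalue is at least $X_{00}+m\tan^2\theta$.

The minimal norm thus converges in probability to the minimum of the displayed expression over $m\ge2$. Gaussian concentration gives convergence in $L^2$. The minimizer is $m=\cos^2\theta/\sin\theta$ when this is at least $2$, that is, when $\sin\theta\le\sqrt2-1$. Otherwise it is $m=2$. Substituting gives Eq. (3). ∎
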